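# Learning to Personalize with Stacked Attention from Experiments that Repeat Items

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for transformer-based personalization usually take the model as given. In practice the model is estimated, and an optimizer then searches all slates of up to $k$ out of $n$ items, almost none of which were ever shown. We ask how many noisy experiments are needed before the chosen slate is guaranteed to be $\epsilon$-optimal. We assume bounded scores and a known link from scores to click probabilities, with slope bounded above and below. An experiment may show several copies of an item, while the final slate has distinct items.

Our main result concerns stacks of $L$ attention layers with $H$ heads each, whose attention weights are computed from the input embeddings. We assume nothing about the norm, dimension, rank or separation of the queries and keys. Every score on every slate can be reconstructed from experiments with $r=L\log_2H+O(L\log\lambda)$ distinct items, where $\lambda$ is $L$ plus the logarithm of the problem parameters other than $n$. For fixed depth, this takes $n^r$ times a quasi-polynomial number of experiments. Conversely, the exponent of $n$ must be at least $1+L\lfloor\log_2H\rfloor$ whenever $k$ is that large. If copies are forbidden and $k\ge H$, one layer already forces exponent $H$. We also treat attention-only transformers with two layers, where the second layer's attention depends on the first layer's output. For fixed width and number of heads, their cost is exponential in the bound on the second-layer logits, up to quasi-polynomial factors and until it reaches $\binom nk$. These are bounds on data. We do not give a fast algorithm for maximizing the learned objective.

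## 1. Introduction

A personalization system does two things. It fits a model of user preferences to data, and it then optimizes that model to choose what each user sees. An et al. (2025) studied the second step for transformers. They showed that a *simple transformer*, which has one self-attention layer, can be optimized in sub-linear time under rank assumptions. They also found empirically that it predicts nearly as well as deeper models.

Their guarantee is relative to the fitted model. For it to say anything about users, the fitted model must be correct on the slates that the optimizer might choose. Good average prediction does not imply this, because an optimizer seeks out the slates where the model is too optimistic.

**Data Requirements, Before Transformers:** In a pure embedding model, the reward of an item does not depend on its neighbors. Testing each of the $n$ items separately therefore determines the value of every slate. For an arbitrary set function, all $\binom nk$ slates may have to be tested. A useful model of set effects should lie much closer to the first extreme.

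**What Stacking Changes:** An et al. describe stacked attention as repeated message passing on a graph of items, with each layer's weights computed from the input. They argue, by counting parameters, that stacking gives multi-hop effects and not arbitrary interactions. Parameter counts do not settle the data requirement, since a model with few parameters can still hide all of its reward in one slate. This leaves two questions.

1. **Cost of Depth:** How many experiments does it take to find a near-optimal slate under an unknown stack of attention layers?
2. **Cost of Context:** What changes when a layer computes its attention from the output of the layer below?

### 1.1 Our Contributions

Throughout, scores are bounded, the link is known and has slope bounded above and below, and experiments may repeat items unless we say otherwise.

**Stacked Attention.** We determine the leading term in the exponent of $n$.

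**Theorem 1 (Informal).** *Consider an unknown stack with $L$ layers and $H$ heads per layer, whose attention weights are computed from the input embeddings. Let $\Lambda$ bound its values, and let $\lambda=O(L+\log(Hk\Lambda/\epsilon))$. An $\epsilon$-optimal slate can be identified from*
$$n^{L\log_2H+O(L\log\lambda)}\cdot \exp\!\big(O(L^2\log (2k)\log^2(Hk\lambda))\big)\cdot\epsilon^{-2}$$
*non-adaptive experiments, whatever the queries and keys are.*

The algorithm is explicit, and it predicts every score on every slate. Proposition 1 shows that even adaptive algorithms need exponent $1+L\lfloor\log_2H\rfloor$, provided $k$ is at least that large. The two exponents agree to a factor $1+o(1)$ when $\log\lambda=o(\log H)$.

**Repeating Items.** Copies cannot be dispensed with. If experiments must use distinct items and $k\geq H$, a single layer forces exponent $H$ (Proposition 2). Allowing copies lowers the exponent on the same class to $O(\log H+\log\log k)$, at constant $\epsilon$.

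**Context-Dependent Attention.** Consider two softmax layers without feed-forward blocks, with hidden width $d$, an arbitrary first-layer attention pattern, and second-layer logits in $[-B,B]$. Up to lower-order factors, $e^{8HB}n^{O(H^2d\log\lambda)}$ experiments suffice, where $\lambda$ now also includes $H+d+B$ (Theorem 2). With one head per layer and $d=3$, order $\min\{\binom nk,e^{B/3}/k^2\}$ experiments are necessary (Proposition 3). So sharp attention is harmless in the first layer and very costly in the second.

Both upper bounds come from one general principle (Proposition 5). An order-invariant function of low approximate rank is stably determined by inputs with logarithmically many distinct symbols.

### 1.2 Literature Review

**Learning Attention.** Chen and Li (2025) learn one multi-head layer from random sign inputs under non-degeneracy conditions. Bhattamishra et al. (2026) learn one head from queries, and handle noise under norm and margin conditions. Kim and Kim (2026) recover one multi-head layer from exact queries. They repeat a token to obtain a rational function, and their stability constant depends on the target. These two query algorithms use arbitrary real vectors as tokens and recover parameters. We use only catalog items and recover predictions, so the one-layer results are not directly comparable. We know of no earlier guarantee on all inputs for several softmax layers with unrestricted queries and keys.

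**Learning from Slates.** Swaminathan et al. (2017) avoid exponential data requirements by assuming additive rewards. Chierichetti et al. (2026) learn a multinomial logit model on all slates from $O(n\log n)$ queries at fixed accuracy. Chierichetti et al. (2024) show that general random utility models require slates of size $\Theta(\sqrt n)$. Our lower bounds use the familiar device of a hidden rewarding action, as Dong et al. (2021) do for neural bandits.

**Low Rank and Small Support.** Low-rank functions of strings can be learned from exact queries and counterexamples (Beimel et al. 2000). Low-rank distributions can be learned from conditional samples (Liu and Moitra 2025). That low rank forces a non-zero term of logarithmic support is known in identity testing (Agrawal et al. 2013, Forbes et al. 2014), where the statements are exact. Stable statements exist for sparse distributions (Wigderson and Yehudayoff 2016) and mixtures of subcubes (Chen and Moitra 2019).

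Our exchange step adapts the pigeonhole argument of Eisenbrand and Shmonin (2006). We combine it with the fact that perturbed identity matrices have high rank (Alon 2009). Approximating a kernel by polynomials on dyadic blocks is standard (Greengard and Rokhlin 1987).

## 2. Model

### 2.1 Stacked Attention

A *display* is a vector $m\in\mathbb Z_{\ge0}^n$ of item counts, with size $|m|=\sum_jm_j$ between $1$ and $k$. A *slate* is a display with no repeated item. We write $\mathbf 1_i$ for one copy of item $i$.

A *head* has weights $w_{jl}=\exp((QK^\top)_{jl})$, for arbitrary query and key matrices $Q$ and $K$. On a display $m$, the attention that $j$ pays to the copies of $l$ is
$$P_{jl}(m)=\frac{m_lw_{jl}}{\sum_{l'}m_{l'}w_{jl'}}\quad\text{if } m_j\ge1,$$
and we set $P_{jl}(m)=0$ if $m_j=0$. There are no positional encodings.

**Definition 1 (Stack).** Starting from item embeddings $z^0_i$, a stack with $L$ layers and $H$ heads per layer computes
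$$z_i^\ell=V^{\ell,0}z_i^{\ell-1}+\sum_{h=1}^H\sum_jP^{\ell,h}_{ij}(m)\,V^{\ell,h}z_j^{\ell-1}.$$
For a user $u$, a displayed item $i$ has *score* $\sigma_i(m)=u^\top z_i^L$.

With $L=H=1$ and $V^{1,0}=0$, this is the simple transformer. For larger $L$, it is the multi-hop model of An et al., with multiple heads and skip connections added. Our upper bound holds for a wider class.

**Definition 2 (Attention Network).** In an attention network with $M$ heads, degree $D\ge 1$ and coefficient bound $\Lambda\ge1$, each score $\sigma_i(m)$ is a fixed polynomial in the entries $P^h_{jl}(m)$ of the $M$ heads. The polynomial has degree at most $D$ and coefficients of absolute value at most $\Lambda$.

A stack is such a network, with $M=LH$ and $D=L$. Its coefficients are the numbers $u^\top V^{L,h_L}\cdots V^{1,h_1}z_j^0$. Polynomial activations and multiplicative gates are also covered, at the price of a larger $D$.

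### 2.2 Two-Layer Transformers

**Definition 3 (Two-Layer Transformer).** The first layer has $H$ arbitrary heads and computes
$$z_j=z_j^0+\sum_{h=1}^H\sum_lP^h_{jl}(m)\,v_l^h\in\mathbb R^d.$$
The score of a displayed item is
$$\sigma_i(m)=c_0^\top z_i+\sum_{h=1}^H\frac{\sum_jm_j\exp(z_i^\top\Theta_hz_j)\,c_h^\top z_j}{\sum_jm_j\exp(z_i^\top\Theta_hz_j)}.$$
The entries of $z_j^0,v_l^h,c_h,\Theta_h$ have absolute value at most $\Lambda\ge1$. On every display, $|z_i^\top\Theta_hz_j|\le B$ for all displayed $i$ and $j$.

The user vector is absorbed in the vectors $c_h$.

### 2.3 Experiments

**Assumption 1.** All scores on all displays lie in $[-1,1]$. Each item has a known link $f_i:[-1,1]\to[0,1]$ whose difference quotients lie in $[1/8,1]$.

The logistic function is such a link. An *experiment* shows a display $m$ to the user, and each copy of each displayed item $i$ is clicked independently with probability $f_i(\sigma_i(m))$. The learner knows the class of models and sees only the clicks. It must then choose a slate $S$ for the problem
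$$\mathrm{OPT}=\max_{1\le|S|\le k}\ \sum_{i\in S}f_i(\sigma_i(S)).$$
A slate is *$\epsilon$-optimal* if its reward is at least $\mathrm{OPT}-\epsilon$.

### 2.4 Hardness

In this subsection, $n\ge k\ge2$, $\epsilon\le1/25$, and all items share one link, which may be any link allowed by Assumption 1. We consider a possibly adaptive algorithm that runs $T$ experiments. It must return an $\epsilon$-optimal slate with probability at least $2/3$, for every model in the stated class that satisfies Assumption 1.

**Proposition 1 (Depth and Heads).** *Let $H\ge2$ and $r=1+L\lfloor\log_2H\rfloor\le k$. For stacks with $L$ layers and $H$ heads per layer,*
$$T+1\ge\tfrac12(n/k)^r.$$
*This holds even with one-dimensional queries, keys and values, and $\Lambda=1$.*

**Proposition 2 (No Copies).** *Let $2\le H\le k$, and suppose that experiments must be slates. For one-layer stacks with $H$ heads and a suitable $\Lambda=(kH)^{O(H)}$,*
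$$T+1\ge\tfrac12(n/k^2)^H.$$

**Proposition 3 (Context).** *For two-layer transformers with $H=1$, $d=3$ and $\Lambda=2k+1+B$,*
$$T+1\ge\tfrac1{100}\min\left\{\binom nk,\ \frac{e^{B/3}}{k^2}\right\}.$$

The proofs are in Appendix A.

## 3. Main Results

Let $\epsilon,\delta\in(0,1)$. All implied constants are absolute.

**Theorem 1.** *Consider attention networks with $M$ heads, degree $D$ and coefficient bound $\Lambda$ that satisfy Assumption 1. Let $\lambda=\lceil D+\log_2(4Mk\Lambda/\epsilon)\rceil$. There are*
$$r=D\log_2M+O(D\log\lambda),\qquad \Gamma=\exp\!\big(O(D^2\log(2k)\log^2(Mk\lambda))\big)$$
*for which the following hold.*

*(a) Algorithm 1 runs at most $n^r\,\Gamma\,\epsilon^{-2}\log(2n/\delta)$ non-adaptive experiments, each with at most $r$ distinct items. With probability at least $1-\delta$, its predictions satisfy*
$$|\hat\sigma_i(m)-\sigma_i(m)|\le\frac{\epsilon}{2k}$$
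*for every display $m$ and every displayed $i$. Each prediction takes at most $\Gamma$ arithmetic operations and table look-ups.*

*(b) If two networks in the class agree within $\epsilon/\Gamma$ on all displays with at most $r$ distinct items, then they agree within $\epsilon/(2k)$ on all displays.*

**Theorem 2.** *Consider two-layer transformers that satisfy Assumption 1. Let $\lambda=\lceil H+d+B+\log_2(4k\Lambda/\epsilon)\rceil$. There are*
$$r=O(H^2d\log\lambda),\qquad \Gamma=\exp\!\big(O(H^4d^2\log(2k)\log^2(k\lambda))\big)$$
*such that $n^re^{8HB}\,\Gamma\,\epsilon^{-2}\log(2n/\delta)$ non-adaptive experiments suffice to estimate all scores on all displays within $\epsilon/(2k)$, with probability at least $1-\delta$. No bound on running time is claimed.*

We record some consequences.

- **Decisions.** Under either theorem, every slate's reward is predicted within $\epsilon/2$. A slate within $\alpha$ of the predicted optimum is therefore $(\alpha+\epsilon)$-optimal. In general, we find such a slate by exhaustive search.

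- **Existing optimizers.** Part (b) of Theorem 1 applies to any fitted network in the class, however it was trained. If a fitted simple transformer passes this test and meets the hypotheses of An et al., their real-time guarantee holds for the true rewards, with an additional loss of at most $\epsilon$.

- **Stacks.** Substituting $M=LH$ and $D=L$ gives $r=L\log_2H+O(L\log\lambda)$, because $L\le\lambda$. The factor $\Gamma$ does not depend on $n$. The number of experiments is quasi-polynomial in $n,k,H,1/\epsilon$ and $\log\Lambda$ whenever $L$ is polylogarithmic in these parameters.

- **Many users.** The scores of a stack are linear in $u$. Suppose every user vector is a known combination, with coefficients in $[-1,1]$, of $d_u$ users who can be tested. Every compact set of vectors in $\mathbb R^{d_u}$ contains such a panel (Awerbuch and Kleinberg 2008). Running Algorithm 1 on the panel with accuracy $\epsilon/d_u$ then serves all users.

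- **A threshold for two layers.** Fix $H\ge1$, $d\ge3$ and $\epsilon=1/25$. Let $k=\lceil\sqrt n\rceil$ and $\Lambda=2k+1+B$. By Theorem 2 and Proposition 3, quasi-polynomially many experiments suffice if and only if $B$ is polylogarithmic in $n$.

## 4. Algorithm and Proof of Main Theorem

The algorithm measures all displays with few distinct items and computes everything else from them. Its parameters $r$ and $\eta$ are set in Appendix B.4.

> **Algorithm 1: Main Algorithm**
>
> *Phase One.* Estimate within $\eta$ every score on every display with at most $r$ distinct items.
>
> *Phase Two.* To predict $\sigma_i(m)$, define $\phi(m')=\sigma_i(m'+\mathbf 1_i)$ on multisets of size $|m|-1$. Run Algorithm 2 on $m-\mathbf 1_i$, and clip the result to $[-1,1]$.

### 4.1 Phase One (Measurement)

**Proposition 4.** *With probability at least $1-\delta$, Phase One can be completed with $O\big((2nk)^r\,r\,\eta^{-2}\log(2nk/\delta)\big)$ non-adaptive experiments.*

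*Proof.* There are at most $(nk+1)^r\le(2nk)^r$ such displays. Show each one $O(r\eta^{-2}\log(2nk/\delta))$ times. By Hoeffding's inequality and a union bound, all click rates are estimated within $\eta/8$. Project each estimate onto the range of $f_i$ and apply $f_i^{-1}$, which is 8-Lipschitz. ∎

### 4.2 Phase Two (Ranks and Reconstruction)

Let $\phi$ be a real function on the multisets of items of a fixed size $\kappa\le k$. Let $G$ be a non-decreasing function with positive integer values.

**Definition 4 (Split Rank).** The function $\phi$ has *split rank $G$ at tolerance $\xi$* if the following holds for every set $U$ of $s$ items, $1\le s\le\kappa$, and all $\kappa_1+\kappa_2=\kappa$. The matrix $[\phi(x+y)]$, indexed by the multisets $x,y$ on $U$ of sizes $\kappa_1,\kappa_2$, is entrywise within $\xi$ of a matrix of rank at most $G(s)$.

For an example, suppose this matrix has rank one and $\kappa=2$. Then $\phi(\{a,b\})^2=\phi(\{a,a\})\,\phi(\{b,b\})$, so inputs with copies constrain an input without them. The next lemma produces a large matrix of the same kind.

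**Lemma 1 (Exchange).** *Let $m$ be a multiset with $s$ distinct items. Suppose $2\le b\le s$ and $2^{b-1}\ge b^2N$. There are $N$ splits $m=x_a+y_a$, with all $x_a$ of the same size, such that $x_a+y_{a'}$ has at most $s-\lfloor s/b\rfloor$ distinct items whenever $a\ne a'$. They can be found in time $2^b\,\mathrm{poly}(|m|)$.*

Put $N(s)=4G(s)+1$, and let $b(s)$ be the least integer $b\ge2$ with $2^{b-1}\ge b^2N(s)$. Then $b(s)=O(\log N(s))$. Let $r_0\ge1$ be such that $b(s)\le s$ for all $s>r_0$.

> **Algorithm 2: Reconstruct $\phi(m)$**
>
> 1. Let $s$ be the number of distinct items in $m$. If $s\le r_0$, return the stored estimate.
> 2. Take $N(s)$ splits from Lemma 1, with $b=b(s)$.
> 3. Form the matrix $\hat F$ with zero diagonal, whose entry $(a,a')$ for $a\neq a'$ is the recursive estimate of $\phi(x_a+y_{a'})$.
> 4. Return the median eigenvalue of $-(\hat F+\hat F^\top)/2$, computed within $\xi$.

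**Proposition 5 (Reconstruction).** *Suppose $\phi$ has split rank $G$ at tolerance $\xi$. Let $\Gamma_0=(2N(k))^{\lceil2b(k)\ln k\rceil}$.*

*(a) If the stored estimates have error at most $\eta$, then Algorithm 2 has error at most $\Gamma_0(\eta+\xi)$ on every input. It makes $\Gamma_0^{O(1)}$ recursive calls.*

*(b) If $|\phi|\le\eta$ on all inputs with at most $r_0$ distinct items, then $|\phi|\le\Gamma_0(\eta+\xi)$ everywhere.*

The error is amplified by $\Gamma_0$, which itself grows with the rank. The proposition is therefore useful only if the rank grows very slowly as $\xi\to0$. This is true of softmax attention, however large its logits are.

**Proposition 6 (Split Rank of Attention).** *In the setting of Theorem 1, let $p\ge3\lambda$ be an integer. For every item $i$ and every $\kappa\le k-1$, the function $m'\mapsto\sigma_i(m'+\mathbf 1_i)$ has split rank*
$$G(s)=(129\,Ms^3\lambda p)^D\quad\text{at tolerance}\quad\xi=2^{3\lambda^2}(3/4)^p.$$

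Appendix B proves Theorem 1 in four steps.

1. **Exchange.** A pigeonhole argument gives many splits of $m$ whose recombinations lose distinct items.
2. **Reconstruction.** The unknown value fills the diagonal of a nearly low-rank matrix, so it can be read off as an eigenvalue.
3. **Low rank.** On each of a few combinatorial rectangles, the reciprocal of a softmax denominator is close to a polynomial.
4. **Choice of parameters.** The tolerance falls exponentially in $p$, while $\log\Gamma_0$ grows only like $\log^2p$.

Appendix C proves Theorem 2 by applying Proposition 5(b) to the difference of two models, after clearing their second-layer denominators.

## 5. Conclusion

When attention weights are computed from the input and experiments may repeat items, each layer adds about $\log_2H$ to the exponent of the data needed for a near-optimal slate. When attention depends on an earlier layer, two layers can already hide the reward in a single slate, and for small width the second layer's logit bound governs the cost.

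Our bounds identify exponents and are far too large to use directly on an industrial catalog. Three questions remain open. We have no upper bound for deep stacks without copies. We do not know whether Theorem 2 extends to three or more layers with bounded logits after the first. We also do not know whether the two-layer model can be fitted in time comparable to the number of experiments.

## Appendix A. Proofs in Section 2.4

Each construction is indexed by a uniformly random tuple $X$ of distinct hidden items. Call a display *informative* if it contains at least $r$ distinct items of $X$. Let $q$ bound the probability that any fixed display is informative.

**Lemma 2.** *Let $k\zeta\le1/100$. Suppose that each $X$ has a model in the class with two properties:*

1. *All scores have absolute value at most $\zeta$ on every permitted uninformative display.*
2. *On some slate of size $k$, one score is at least $1/2-\zeta$ and the others are at least $-\zeta$.*

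*Then $(T+1)(q+k\zeta)\ge2/3$.*

*Proof.* Let $f$ be the common link. An uninformative slate earns at most $kf(0)+k\zeta$, while $\mathrm{OPT}\ge kf(0)+1/16-k\zeta$. The gap exceeds $1/25$, so every $\epsilon$-optimal slate is informative.

Run the algorithm on the model whose scores are all zero. This run is independent of $X$. The probability that one of its $T$ experiments or its output is informative is at most $(T+1)q$.

Couple it with the run on the model for $X$. On an uninformative experiment, the clicks can be made to differ with probability at most $k\zeta$. So the second run returns an informative slate with probability at most $(T+1)q+Tk\zeta$. ∎

The constructions contain a parameter $\beta$, and we compute their limits as $\beta\to\infty$. There are finitely many displays, so a finite $\beta$ comes arbitrarily close to the limit on all of them.

**Proof of Proposition 1.** Split $X$ into an item $a_0$ and groups $X_1,\dots,X_L$ of size $\lfloor\log_2H\rfloor$. Use scalar states, with $u=1$ and no skip connections. Set $z^0_{a_0}=1/2$ and $z^0_j=0$ otherwise.

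Layer $\ell$ has one head for each $A\subseteq X_\ell$, with $V^{\ell,A}=(-1)^{|A|}$. In this head, $a_0$ has query $1$ and all other items have query $0$. The key is $2\beta$ on $A$, $\beta$ on $a_0$, and $0$ elsewhere.

An item other than $a_0$ attends uniformly in every head. The signs sum to zero, so its state stays zero. If $a_0$ is displayed, layer $\ell$ multiplies its state by
$$\sum_{A\subseteq X_\ell}(-1)^{|A|}P^{\ell,A}_{a_0a_0}\ \longrightarrow\ \sum_{A\subseteq X_\ell}(-1)^{|A|}\prod_{j\in A}\mathbf 1[m_j=0]=\prod_{j\in X_\ell}\mathbf 1[m_j\ge1].$$
In the limit, $a_0$ has score $1/2$ if all $r$ hidden items are displayed, and every other score is zero. We may take $q=\binom kr/\binom nr\le(k/n)^r$. Lemma 2, with $\zeta$ sufficiently small, gives the claim. ∎

**Proof of Proposition 2.** Let $X$ consist of $a_0$ and $k-1$ partners. Put $\omega=2kH$ and
$$g(t)=Z\,\frac{\prod_{l=0}^{H-2}(t-l)}{\prod_{h=1}^H(t+h\omega)}=\sum_{h=1}^Hc_h\,\frac{h\omega}{t+h\omega}.$$
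Here $Z$ is chosen so that $g(k-1)=1/2$, and the second expression is the partial fraction expansion. We have $\sum_hc_h=g(0)=0$. Also $Z\le(2H\omega)^H$, so the residue formula gives $|c_h|\le(kH)^{O(H)}$.

In head $h$, item $a_0$ has query $1$ and value $c_h$. All other queries and values are zero. The key is $\ln(h\omega)$ on $a_0$, $0$ on the partners, and $-\beta$ elsewhere.

Items other than $a_0$ have score zero, because $\sum_hc_h=0$. If the display contains $a_0$ and $t$ copies of partners, the score of $a_0$ tends to $g(t/m_{a_0})$.

We check Assumption 1. On $[0,H-2]$, the product in the numerator has absolute value at most $(H-1)!$. It increases after that point and equals $(H-1)!$ at $H-1$. So on $[0,k-1]$ its absolute value is largest at $k-1$. On the same interval, the denominator varies by a factor of at most $e^{kH/\omega}=e^{1/2}$. Hence $|g|\le e^{1/2}/2<1$ there.

On a slate with fewer than $H$ hidden items, either $a_0$ is absent or $t\in\{0,\dots,H-2\}$. All limiting scores then vanish. On the slate $X$, item $a_0$ has score $1/2$. Apply Lemma 2 with $r=H$, $q\le\binom kH(k/n)^H\le(k^2/n)^H$, and $\zeta$ sufficiently small. ∎

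**Proof of Proposition 3.** Let $X=(a_1,\dots,a_k)$ and $\zeta=ke^{-B/3}$. The claim is trivial if $k\zeta>1/100$, so assume otherwise.

*First layer.* Put $\tau_t=t+2/3$ for $t<k$, and $\tau_k=k$. The logit from $a_t$ to $a_{t'}$ is
$$\beta(2\tau_tt'-t'^2)=\beta\big(\tau_t^2-(t'-\tau_t)^2\big).$$
The logit between two non-hidden items is $\beta$, and all other logits are zero. In the limit, $a_t$ attends to $a_{t+1}$ if that item exists and is displayed, and otherwise to itself. Non-hidden items attend only to non-hidden items.

Set $v_{a_t}=(0,-2t,\mathbf 1[t\ge2])$, and $v_j=0$ for non-hidden $j$. Set
$$z_j^0=\big(1,\ \mathbf 1[j=a_1]-2\cdot\mathbf 1[j=a_k],\ 0\big)-v_j.$$
Call a displayed item *satisfied* if it is $a_k$, or if it is $a_t$ and $a_{t+1}$ is displayed. In the limit,
$$z_j=\big(1,\ \ \mathbf 1[j=a_1]-2\cdot\mathbf 1[j\text{ satisfied}],\ \ \mathbf 1[j=a_1\text{ and }j\text{ satisfied}]\big).$$

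*Second layer.* Use the logit $(B/3)z_{i,1}z_{j,2}$, with $c_0=0$ and $c_1=(0,0,1/2)$. For large $\beta$, all logits lie in $[-B,B]$ and all scores lie in $[-1,1]$. In the limit, only a satisfied $a_1$ has non-zero value. Its value is $1/2$ and its logit is $-B/3$.

Suppose a display omits part of $X$ and contains a satisfied $a_1$. Following successors from $a_1$ leads to an unsatisfied item, whose logit is $0$. So $a_1$ receives attention at most $\zeta$. On every display that omits part of $X$, all limiting scores therefore lie in $[0,\zeta/2]$.

On the slate $X$, every item other than $a_1$ has logit $-2B/3$. All limiting scores are then at least $1/2-\zeta/2$. Apply Lemma 2 with $r=k$ and $q=1/\binom nk$. ∎

## Appendix B. Proofs in Section 4

### B.1 Step 1: Exchange

**Proof of Lemma 1.** Partition the distinct items of $m$ into blocks $U_0,\dots,U_{b-1}$, each with at least $\lfloor s/b\rfloor$ items. Number them so that $U_0$ holds the largest number of copies, say $\mu$.

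For $A\subseteq\{1,\dots,b-1\}$, let $m_A$ be the restriction of $m$ to the blocks in $A$. The pair $(|A|,\lfloor|m_A|/\mu\rfloor)$ lies in $\{0,\dots,b-1\}^2$. Hence at least $2^{b-1}/b^2\ge N$ sets $A$ share the same pair. Keep $N$ of them, and let $c$ be their common second coordinate.

Obtain $x_A$ by adding to $m_A$ exactly $(c+1)\mu-|m_A|$ of the copies in $U_0$. This number lies between $1$ and $\mu$, so $x_A\le m$. Put $y_A=m-x_A$. Every $x_A$ has size $(c+1)\mu$.

If $A\ne A'$, then $|A|=|A'|$ implies that some block belongs to $A'\setminus A$. That block is absent from both $x_A$ and $y_{A'}$. So their sum loses at least $\lfloor s/b\rfloor$ distinct items. ∎

### B.2 Step 2: Reconstruction

**Proof of Proposition 5.** Consider a call on an input $m$ with $s>r_0$ distinct items, and write $N=N(s)$. Every $x_a+y_{a'}$ has size $\kappa$ and uses only items of $m$. Hence the matrix $F=[\phi(x_a+y_{a'})]$ is entrywise within $\xi$ of a matrix $F_0$ of rank at most $G(s)$. Every diagonal entry of $F$ equals $\phi(m)$.

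Suppose the recursive estimates have error at most $\theta$. Then
$$\hat F=F_0-\phi(m)I+E,$$
where the entries of $E$ have absolute value at most $\theta+\xi$. Writing $\operatorname{sym}(F)=(F+F^\top)/2$, we get
$$-\operatorname{sym}(\hat F)=\big(\phi(m)I-\operatorname{sym}(F_0)\big)-\operatorname{sym}(E).$$

The matrix $\operatorname{sym}(F_0)$ has rank at most $2G(s)$. So at least $2G(s)+1$ of the $4G(s)+1$ eigenvalues of the bracketed matrix equal $\phi(m)$, and its median eigenvalue is $\phi(m)$. The operator norm of $\operatorname{sym}(E)$ is at most $N(\theta+\xi)$. By Weyl's inequality, the returned value has error $\theta'\le N(\theta+\xi)+\xi$. Therefore
$$\theta'+\xi\le2N(k)\,(\theta+\xi).$$

Each level of recursion removes at least $\lfloor s/b(s)\rfloor\ge s/(2b(k))$ distinct items. The depth is thus at most $\lceil2b(k)\ln k\rceil$. Each call makes at most $N(k)^2$ further calls. This proves (a).

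For (b), store zero for every estimate and compute eigenvalues exactly. The algorithm returns zero, and the error bound in (a) applies. ∎

### B.3 Step 3: Low Rank

We use three elementary facts about matrices indexed by pairs $(x,y)$.

- Rank is subadditive under sums and submultiplicative under entrywise products.
- Setting a matrix to zero outside a *rectangle*, meaning a product of a set of rows and a set of columns, does not increase its rank.
- A polynomial of degree $p$ in $t$ linear forms of $x+y$ has rank at most $(p+1)^t$. To see this, expand it in monomials of the forms evaluated at $x$.

**Lemma 3.** *Let $w$ be a positive vector on $s'$ items, and let $p\ge1$. Consider pairs $(x,y)$ of multisets on these items, of fixed sizes whose sum lies between $1$ and $k$. These pairs can be partitioned into at most $J=2s'(\log_2k+2)$ rectangles, on each of which some polynomial $\pi$ of degree $p$ satisfies*
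$$|t\,\pi(t)-1|\le(3/4)^p,\qquad t=w^\top(x+y).$$

*Proof.* Let $\alpha=w^\top x$ and $\alpha'=w^\top y$. A non-empty multiset of size at most $k$ has weight in $[w_l,kw_l]$, where $l$ is its heaviest item. So $\max\{\alpha,\alpha'\}$ lies in one of at most $s'(\log_2k+2)$ dyadic intervals $I=[\tau,2\tau)$.

The set of pairs with $\max\{\alpha,\alpha'\}\in I$ is the disjoint union of the rectangles $\{\alpha\in I,\ \alpha'<2\tau\}$ and $\{\alpha<\tau,\ \alpha'\in I\}$. On both, $t\in[\tau,4\tau)$. Take
$$\pi(t)=\frac1{4\tau}\sum_{a=0}^p\Big(1-\frac t{4\tau}\Big)^a.$$
Then $1-t\pi(t)=(1-t/(4\tau))^{p+1}$, which lies in $[0,(3/4)^p]$. ∎

**Proof of Proposition 6.** Fix $U$ and the two sizes, and put $\rho=(3/4)^p$. Absorb the extra copy of $i$ into $x$, and write $m=x+y$. All displays in the matrix use the set $U'=U\cup\{i\}$, whose size $s'$ is at most $\min\{2s,k\}$. Attention entries with an index outside $U'$ vanish. At most $Ms'^2$ variables remain.

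For one head and $j,l\in U'$, apply Lemma 3 to the row $w_j$. On each rectangle, define
$$\tilde P_{jl}=\mathbf 1[m_j\ge1]\cdot m_lw_{jl}\cdot\pi(w_j^\top m).$$
Then $|\tilde P_{jl}-P_{jl}|\le\rho P_{jl}\le\rho$.

The first factor equals $1-\mathbf 1[x_j=0]\mathbf 1[y_j=0]$ and has rank at most $2$. The second has rank at most $2$, and the third at most $p+1$. Since $J\le4s\lambda$, the matrix $\tilde P_{jl}$ has rank at most $4J(p+1)\le32s\lambda p$.

Substitute these matrices into the polynomial for $\sigma_i$. Summing over its monomials, the result has rank at most
$$(1+Ms'^2\cdot32s\lambda p)^D\le(129Ms^3\lambda p)^D.$$

There are at most $(1+Mk^2)^D\le2^{2\lambda^2}$ monomials. Since $D\rho\le1$, each changes by at most $(1+\rho)^D-1\le2D\rho$. Finally $2D\Lambda\le2^\lambda$, so the total error is at most $2^{3\lambda^2}\rho$. ∎

### B.4 Completing the Proof

**Accuracy.** Take $p=C_1\lambda^5$ in Proposition 6, for an integer constant $C_1\ge2$. Then
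$$\log N(k)=O\big(D\log(Mk\lambda C_1)\big)=O(\lambda^2\log C_1),$$
and so
$$\log\Gamma_0=O\big(\log(2k)\log^2N(k)\big)=O(\lambda^5\log^2C_1).$$
On the other hand, $\log_2(1/\xi)\ge0.4\,C_1\lambda^5-3\lambda^2$, and $\log_2(8k/\epsilon)\le\lambda$. A sufficiently large absolute $C_1$ therefore gives $\Gamma_0\xi\le\epsilon/(8k)$. With $C_1$ fixed,
$$\Gamma_0=\exp\!\big(O(D^2\log(2k)\log^2(Mk\lambda))\big).$$
Set $\eta=\epsilon/(4k\Gamma_0)$. By Proposition 5(a), all predictions have error at most $\epsilon/(2k)$ once Phase One succeeds.

**Number of distinct items.** We have $b(s)\le s$ whenever $s\ge2$ and $2^{s-1}\ge s^2N(s)$. For a suitable constant $C_2$, this follows from
$$s-(3D+2)\log_2s\ \ge\ D\log_2M+C_2D\log_2\lambda.$$
Take $r_0=\lceil D\log_2M+C_3D\log_2\lambda\rceil$. Then $r_0\le(C_3+2)\lambda^2$, so the inequality holds at $s=r_0$ for a large constant $C_3$. Its left side increases for $s\ge8D$, so it holds for all $s\ge r_0$. Set $r=r_0+1$, to account for the extra copy of $i$.

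**Cost.** Proposition 4 gives the number of experiments, because $(2k)^r$, $r$ and $\Gamma_0$ are all at most a factor of the form stated for $\Gamma$. Each of the $\Gamma_0^{O(1)}$ recursive calls takes $\mathrm{poly}(N(k),k,\log(1/\xi))$ operations. This is also of the stated form, and part (a) follows.

**Agreement.** Suppose two networks agree within $\eta$ on all displays with at most $r$ distinct items. Run Algorithm 2 with the exact values of the first network. By Proposition 5(a), its output is within $\Gamma_0\xi$ of the first network and within $\Gamma_0(\eta+\xi)$ of the second. The sum of these errors is at most $\epsilon/(2k)$. Taking $\Gamma\ge4k\Gamma_0$ proves part (b). ∎

## Appendix C. Proof of Theorem 2

**Clearing denominators.** Let $\sigma$ and $\sigma'$ be two models in the class. Fix an item $i$ and a display size. For each of the $2H$ second-layer heads of the two models, define
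$$Z_h=\frac1{|m|}\sum_jm_j\exp(z_i^\top\Theta_hz_j),\qquad Y_h=\frac1{|m|}\sum_jm_j\exp(z_i^\top\Theta_hz_j)\,c_h^\top z_j,$$
using the hidden states of the model that contains that head. Then $Z_h\in[e^{-B},e^B]$. Let $Y_0$ be the difference of the two skip terms, and put
$$\Psi=(\sigma_i-\sigma_i')\prod_hZ_h=Y_0\prod_hZ_h+\sum_h\pm Y_h\prod_{h'\ne h}Z_{h'}.$$
Thus $|\Psi|$ and $|\sigma_i-\sigma'_i|$ agree within a factor $e^{2HB}$.

**Split rank of $\Psi$.** Let $p\ge C\lambda$ for a large constant $C$, and let $\rho=(3/4)^p$. As in Appendix B.3, write $m=x+y$, with items in $U'=U\cup\{i\}$ and $|U'|=s'\le2s$.

Fix one model and one $j\in U'$. Apply Lemma 3 to rows $i$ and $j$ of each first-layer head, and intersect the partitions. This gives at most $J^{2H}$ rectangles.

On each rectangle, replace every reciprocal denominator in $z_i$ and $z_j$ by its polynomial approximation. The resulting vectors are polynomials of degree at most $p+1$ in $2H(d+1)$ linear forms of $m$. These forms are the denominators and the coordinates of the numerators in the two rows. When $j$ is displayed, each coordinate of $z_i$ and $z_j$ changes by at most $H\Lambda\rho$. When $j$ is not displayed, its term is multiplied by $m_j=0$.

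Hidden coordinates have absolute value at most $(H+1)\Lambda$. So each second-layer logit changes by at most $2^{O(\lambda)}\rho\le1$. On $[-B-1,B+1]$, the Taylor polynomial of degree $p$ approximates the exponential within $2^{O(\lambda)}2^{-p}$. Hence each of
$$\exp(z_i^\top\Theta_hz_j),\qquad\exp(z_i^\top\Theta_hz_j)\,c_h^\top z_j,\qquad c_0^\top z_i$$
is within $2^{O(\lambda)}\rho$ of a polynomial in the same forms, of degree at most $(2p+1)(p+1)\le6p^2$.

Multiply the first two by $m_j/|m|$, which has rank at most $2$, and sum over $j$. Each $Z_h$, each $Y_h$ and each skip term is then within $2^{O(\lambda)}\rho$ of a matrix of rank at most
$$G_1=2s'J^{2H}(7p^2)^{2H(d+1)}.$$
All these quantities have absolute value at most $2^{O(\lambda)}$. The function $\Psi$ is a sum of $2H+1$ products of at most $2H+1$ factors. So it is within $\xi=2^{O(\lambda^2)}\rho$ of a matrix of rank at most $(2H+1)(2G_1)^{2H+1}$. As a function of $m-\mathbf 1_i$, it therefore has split rank $G$ at tolerance $\xi$, with
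$$\log G(s)=O\big(H^2\log(2s)+H^2d\log p\big).$$

**Parameters.** Take $p=C_1\lambda^9$. Then
$$\log N(k)=O\big(H^2d\log(k\lambda C_1)\big)=O(\lambda^4\log C_1),$$
so $\log\Gamma_0=O(\lambda^9\log^2C_1)$. Meanwhile, $\log_2(1/\xi)\ge0.4\,C_1\lambda^9-O(\lambda^2)$. A large absolute $C_1$ gives
$$e^{2HB}\,\Gamma_0\,\xi\le\frac{\epsilon}{4k}.$$
With $C_1$ fixed, $\Gamma_0$ has the form stated for $\Gamma$. Since $H,d\le\lambda$, the inequality $2^{s-1}\ge s^2N(s)$ holds for all $s$ beyond some $r_0=O(H^2d\log\lambda)$. Put $r=r_0+1$ and $\eta=\epsilon e^{-4HB}/(4k\Gamma_0)$.

**The estimator.** Use Proposition 4 to estimate, within $\eta/2$, all scores on displays with at most $r$ distinct items. This takes the stated number of experiments. Return any model $\sigma'$ in the class that is within $\eta/2$ of these estimates. With probability at least $1-\delta$, the true model $\sigma$ is one such model.

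On that event, $|\Psi|\le e^{2HB}\eta$ on all measured displays. Proposition 5(b) then gives, on every display,
$$|\sigma_i-\sigma_i'|\le e^{2HB}\,\Gamma_0\big(e^{2HB}\eta+\xi\big)\le\frac{\epsilon}{2k}.\qquad∎$$
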